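# Trips Between Roots in the Driml–Nedoma Continuous Stochastic Approximation Procedure

Claude

*Autonomous unpublished manuscript*

We count the round trips of the procedure between two roots when the noise is stationary, with no mixing assumed. Their number has finite mean for integrable noise and a geometric tail for bounded noise. For noise bounded by a constant that lets it cross the region between the roots but not escape to infinity, we find the exact worst-case rate of this tail in two cases. The first concerns the extreme roots of a regression function that takes both signs between them, at small gain. The second concerns long stays in the two wells of an N-shaped regression function, at every gain.

## 1. INTRODUCTION

Driml and Nedoma [3] introduced the procedure

$$\frac{dX(t)}{dt}=-\frac ct\,[\,r(X(t))+\zeta(t)\,],\qquad t\ge 1. \tag{1.1}$$

Sorour [10] showed that it converges to a root even when $r$ has finitely many roots rather than one. He assumed a sign condition on $r$ outside the roots, and of an additive noise only that its time mean vanishes. The procedure may therefore stay near one root, move to another, and come back. We ask how many times this can happen.

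Without further assumptions there is no bound, since the noise may be changed at will on a bounded time interval. We show that stationarity is enough (Section 4). For $|\zeta|\le1$ the answer involves the cross-ratio

$$\rho(\alpha,\beta)=\frac{(1+\alpha)(1-\beta)}{(1-\alpha)(1+\beta)},\qquad -1<\alpha<\beta<1. \tag{1.2}$$

Let $m$ and $M$ be the minimum and maximum of $r$ between its extreme roots. Suppose that $-1<m<0<M<1$ and that $|r|\ge1$ far from the roots. For small $c$, the worst-case probability of $k$ round trips between the extreme roots is of exact order $\rho(m,M)^k$ (Section 5). The number and the depths of the wells of the potential $\int r$ do not affect this rate. For an N-shaped $r$, in the limit of long stays, we find the rate for every $c$. It is constant up to an explicit critical gain and strictly larger beyond it (Section 6).

The closest earlier results concern running means, which correspond to $r(x)=x$ and $c=1$. Bishop [1] bounded their expected number of upcrossings. Ivanov [6] proved the bound $(\alpha/\beta)^k$ for $k$ downcrossings of $[\alpha,\beta]$ by the means of a nonnegative stationary sequence; see also [2] and [7]. Hochman [5] treated general stationary arrays, with a remainder term that measures the failure of subadditivity. The fluctuation bounds for stochastic algorithms in [8] and [9] rest on an almost-supermartingale property, which is not assumed here. Constants such as (1.2) are familiar from crossings of bounded martingales, studied by Dubins [4].

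Our upper bounds use a maximal function of Bishop's type, truncated at every length, together with curves that convert a trip of the nonlinear procedure into a linear inequality for the noise. The lower bounds use a nested construction of the cutting-and-stacking kind.

## 2. BASIC ASSUMPTIONS AND NOTATIONS

The gain $c>0$ and the value $X(1)$ are fixed numbers. Throughout, we assume:

- (i) $r$ is locally Lipschitz and has finitely many roots $\theta_1<\dots<\theta_n$; it is negative on $(-\infty,\theta_1)$ and positive on $(\theta_n,\infty)$;
- (ii) $\zeta$ is strictly stationary, has continuous sample functions, and $\mathsf E|\zeta(0)|<\infty$.

Then (1.1) has a unique solution on $[1,\infty)$. We write $f=-\zeta$, so that in the time $s=\ln t$

$$\frac{dX}{ds}=c\,(f-r(X)). \tag{2.1}$$

Let $a<b$ and $\Lambda\ge1$. The *number of round trips* $N_\Lambda(a,b)$ is the supremum of those $k$ for which there are times $1\le w_0<\dots<w_{2k}$ with

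$$X\ge b\ \text{ on }[w_i,\Lambda w_i]\ \ (i\text{ even}),\qquad X\le a\ \text{ on }[w_i,\Lambda w_i]\ \ (i\text{ odd}).$$

It is zero if there is no such $k$. The intervals $[w_i,\Lambda w_i]$ are called *stays*. Thus $N_1$ counts all round trips, and $N_\Lambda\le N_1$.

For a pair $\alpha<\beta$ we put $\delta=\beta-\alpha$. By *symmetry* we mean the substitution

$$X\to-X,\qquad r(x)\to-r(-x),\qquad f\to-f,\qquad(\alpha,\beta)\to(-\beta,-\alpha),$$

which preserves (2.1) and (1.2).

## 3. CONDITIONS AND PRELIMINARIES

The conditions below are imposed only where they are named.

*Conditions on the regression function*

**A 1:** The minimum $m$ and the maximum $M$ of $r$ on $[\theta_1,\theta_n]$ satisfy $-1<m<0<M<1$, and $|r(x)|\ge1$ for large $|x|$.

**A 2:** There are $p<q$ such that $r$ is strictly increasing on $(-\infty,p]$ and on $[q,\infty)$, and strictly decreasing on $[p,q]$.

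*Condition on the noise*

**B:** $\zeta$ is ergodic, $\mathsf E\zeta(0)=0$ and $|\zeta|\le1$.

We denote by $\pi_k(\Lambda;a,b)$ the supremum of $\mathsf P(N_\Lambda(a,b)\ge k)$ over all noises satisfying (ii) and **B**.

**Remark 3.1.** Any other bound on $|\zeta|$ reduces to 1 by rescaling $r$, $\zeta$ and $c$. In [10] the noise may depend on $x$, provided it lies between processes $h_1(t)\le h_2(t)$ with time mean zero. If these are stationary and integrable, both have expectation zero, so they coincide. This is why we consider additive noise.

Fix $\alpha<\beta$. An interval $[u,v]$ with $0<u<v$ is called a *rise* or a *fall* if, respectively,

$$\int_u^v f\ge\beta v-\alpha u\qquad\text{or}\qquad\int_u^v f\le\alpha v-\beta u. \tag{3.1}$$

Symmetry interchanges the two notions. An upcrossing of $[\alpha,\beta]$ by the running mean of $f$ is a rise. The converse fails, since (3.1) does not involve $f$ on $[0,u]$.

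Let $W$ be the supremum of those $k$ for which there are $2k$ intervals with disjoint interiors that are, from left to right, a fall, a rise, …, a fall, a rise.

**Lemma 3.1.** We have

$$\mathsf EW\le\frac{\mathsf E(f(0)-\beta)^+}{\delta}. \tag{3.2}$$

If $|f|\le1$ and $-1<\alpha<\beta<1$, then

$$\mathsf P(W\ge k)\le\frac{1-\beta}{\delta}\,\rho(\alpha,\beta)^{k-1},\qquad k\ge1. \tag{3.3}$$

*Proof.* Fix a sample function, a number $L>0$ and an integer $J\ge3$. Put $g_i=f-\beta$ for odd $i$ and $g_i=\alpha-f$ for even $i$, and let

$$H_j=g_1+\dots+g_j=-\delta\lfloor j/2\rfloor+(f-\beta)\mathbf 1_{\{j\text{ odd}\}}.$$

For $0\le x\le L$ and $0\le j\le J$ define

$$z_j(x)=\max\Big\{\sum_{i=1}^j\int_x^{t_i}g_i\ :\ L\ge t_1\ge\dots\ge t_j\ge x\Big\}.$$

These functions are Lipschitz and vanish at $L$. Also $0=z_0\le z_1\le\dots\le z_J$, since points $t_i=x$ contribute nothing.

Let $\nu(x)$ be the largest number of points exceeding $x$ in a maximizing system for $z_J(x)$. Each set $\{\nu\ge i\}$ is a countable union of compact sets, so $\nu$ is measurable.

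First we prove the following assertion.

(∗) If $2k<J$ and $f(x+\cdot)$ has $2k$ intervals as in the definition of $W$ inside $(0,L-x]$, then $\nu(x)\ge2k$.

Translate these intervals by $x$ and number them from right to left as $[u_i,v_i]$, $1\le i\le2k$. For either parity of $i$, (3.1) reads

$$\int_x^{v_i}g_i+\int_x^{u_i}g_{i+1}\ge0. \tag{3.4}$$

Suppose that $\nu=\nu(x)<2k$. Take a maximizing system with $t_\nu>x=t_{\nu+1}$, where $t_0=L$. Let $i\ge1$ be the least index with $t_i\le u_i$; then $i\le\nu+1$. We have $t_{i-1}\ge v_i$, because either $i=1$ or $t_{i-1}>u_{i-1}\ge v_i$.

Insert $v_i,u_i$ between $t_{i-1}$ and $t_i$, and discard two points equal to $x$. This is possible since $\nu+2\le J$. The parities of the old indices are unchanged, so by (3.4) the sum does not decrease. The new system has $\nu+2$ points exceeding $x$. This contradiction proves (∗).

Next let $x\in(0,L)$ be a point at which all the $z_j$ are differentiable. Keeping a maximizing system for $z_j(x)$ fixed and moving $x$ to the left gives

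$$-z_j'(x)\ge H_j(x).$$

For $z_J$, keep the $\nu(x)$ points exceeding $x$ fixed and let the others move with $x$. This can be done in both directions, so

$$-z_J'(x)=H_{\nu(x)}(x).$$

If $\nu(x)\le j$, the nonnegative function $z_J-z_j$ vanishes at $x$, and so does its derivative. Hence, for $j<J$,

$$0\le z_J(0)-z_j(0)\le\int_{\{\nu>j\}}\big(H_{\nu(x)}(x)-H_j(x)\big)\,dx. \tag{3.5}$$

Put $S_i=\sum_{l\ge0}\operatorname{meas}\{\nu\ge i+2l\}$. For $j=0$, (3.5) gives

$$\delta S_2\le\int_0^L(f-\beta)^+. \tag{3.6}$$

Now let $|f|\le1$ and $-1<\alpha<\beta<1$. The set on which $\nu-j$ is positive and odd has measure $S_{j+1}-S_{j+2}$. The integral of $\lfloor\nu/2\rfloor-\lfloor j/2\rfloor$ over $\{\nu>j\}$ equals $S_{j+2}$ for even $j$ and $S_{j+1}$ for odd $j$. Thus (3.5) yields

$$\begin{aligned}\delta S_{j+2}&\le(1-\beta)(S_{j+1}-S_{j+2})&&(j\text{ even}),\\ \delta S_{j+1}&\le(1+\beta)(S_{j+1}-S_{j+2})&&(j\text{ odd}).\end{aligned}$$

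These inequalities say that $S_{j+2}\le\frac{1-\beta}{1-\alpha}S_{j+1}$ and $S_{j+2}\le\frac{1+\alpha}{1+\beta}S_{j+1}$, respectively. With (3.6) we obtain

$$S_{2k}\le\frac{1-\beta}{\delta}\,\rho(\alpha,\beta)^{k-1}L,\qquad 2k<J. \tag{3.7}$$

Finally, let $R<L$. Let $\mu_k$ be the measure of those $x\in[0,L-R]$ for which $f(x+\cdot)$ has $2k$ intervals of the required kind inside $(0,R]$. By (∗),

$$\mu_k\le S_{2k}\quad(2k<J),\qquad \sum_{2\le 2k<J}\mu_k\le S_2 .$$

By stationarity, $\mathsf E\mu_k/(L-R)$ is the probability that $f$ has such intervals inside $(0,R]$. Apply (3.6) and (3.7), take expectations, and let first $L\to\infty$ and then $R,J\to\infty$. This gives (3.2) and (3.3). ∎

The second lemma produces rises from the motion of $X$.

**Lemma 3.2.** Let $\varphi$ be continuously differentiable, with $\varphi\le r$, on an interval containing $X(t)$ for $u\le t\le v$. Suppose that on this interval either

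- (a) $c\varphi'=1$, or
- (b) $r<1$ and $c\varphi'=(1-\varphi)/(1-r)$, the noise satisfying $f\le1$.

Then

$$\int_u^v f\ge v\,\varphi(X(v))-u\,\varphi(X(u)).$$

*Proof.* By (1.1),

$$f-\frac d{dt}\big[t\varphi(X)\big]=f-\varphi-c\varphi'\,(f-r).$$

This equals $r-\varphi$ in case (a) and $(r-\varphi)(1-f)/(1-r)$ in case (b). Both are nonnegative, and it remains to integrate. ∎

## 4. UPPER BOUNDS FOR AN ARBITRARY STATIONARY NOISE

**Theorem 4.1.** Let $\alpha<\beta$, and let $[a,b]$ contain intervals $[x',x'+c\delta]$ and $[x'',x''+c\delta]$ such that

$$r(x'+c\sigma)\ge\alpha+\sigma\ge r(x''+c\sigma),\qquad0\le\sigma\le\delta. \tag{4.1}$$

Then

$$\mathsf EN_1(a,b)\le\frac{\mathsf E(-\zeta(0)-\beta)^+}{\delta}.$$

If moreover $|\zeta|\le1$ and $-1<\alpha<\beta<1$, then

$$\mathsf P(N_1(a,b)\ge k)\le\frac{1-\beta}{\delta}\,\rho(\alpha,\beta)^{k-1},\qquad k\ge1 .$$

For every gain and any two roots $a<b$, condition (4.1) holds with some $-1<\alpha<\beta<1$.

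*Proof.* Consider a passage of $X$ from $a$ to $b$. Let $v$ be the first time in it at which $X=x'+c\delta$, and let $u$ be the last earlier time at which $X=x'$. Lemma 3.2(a), with $\varphi(x)=\alpha+(x-x')/c$, shows that $[u,v]$ is a rise. By symmetry, every passage from $b$ to $a$ contains a fall. Hence $N_1(a,b)\le W$, and Lemma 3.1 applies.

If $a<b$ are roots, then by (i) there are two points of $(a,b)$ at which $r$ takes different values in $(-1,1)$. Choose $\alpha$ strictly between these values. By continuity, (4.1) holds for small $\delta$. ∎

## 5. THE EXACT RATE FOR SMALL GAIN

To show that the upper bounds are attained, we construct noises that alternately wait and push. Assume **A 1**, and let $m\le\alpha<\beta\le M$.

We say that $(\alpha,\beta)$ *leads up to* $b$ if there are a level $y\in[\alpha,\beta]$ and points $\xi\le\xi'\le b$ such that

$$r<y\ \text{ on }(-\infty,\xi),\qquad r<1\ \text{ on }[\xi,\xi'],\qquad r\le\beta\ \text{ on }[\xi',b], \tag{5.1}$$

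$$\int_\xi^{\xi'}\frac{dz}{1-r(z)}\le c\ln\frac{1-y}{1-\beta}. \tag{5.2}$$

It *leads down to* $a$ if the symmetric conditions hold, with some level $\tilde y\in[\alpha,\beta]$.

**Lemma 5.1.** Let **A 1** hold and $a<b$. If $(\alpha,\beta)$ leads up to $b$ and down to $a$, then

$$\pi_k(\Lambda;a,b)\ge\frac{1-\beta}{4}\,\rho(\alpha,\beta)^k\qquad\text{for all }k\ge1,\ \Lambda\ge1.$$

*Proof.* By **A 1** there is a compact interval $I\ni X(1)$ that no solution of (2.1) with $|f|\le1$ can leave.

A *pattern* is a periodic step function $g$ with $|g|\le1$. Call a phase $x$ *$j$-good* if the solution with $f(t)=g(x+t)$ makes $j$ successive stays, alternately strictly above $b$ and strictly below $a$, the first being above $b$. The $j$-good phases form an open set.

For $|h|<1$, let $G_j(h)$ be the supremum of the proportion of $j$-good phases over all patterns with mean $h$. Thus $G_0\equiv1$.

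*Step 1: changing the mean.* We claim that

$$G_j(h')\ge\frac{1-h'}{1-h}\,G_j(h)\quad(h'>h),\qquad G_j(h')\ge\frac{1+h'}{1+h}\,G_j(h)\quad(h'<h). \tag{5.3}$$

Let $h'>h$ and $\varepsilon>0$. Choose a pattern $g$ with mean $h$ and period $\ell$, and a time $R\ge1$, such that a proportion at least $G_j(h)-\varepsilon$ of the phases complete their $j$ stays by time $R$. Define $\kappa>0$ by

$$1+\kappa=\frac{1-h}{1-h'}.$$

For a multiple $L$ of $\ell$, the *unit of size $L$* consists of $g$ on an interval of length $L$, followed by the constant 1 on an interval of length $\kappa L$. Its mean is $h'$.

Repeat the unit periodically. The chosen phases remain $j$-good, except possibly those within distance $R$ of the end of the $g$-part. Letting $L\to\infty$ and $\varepsilon\to0$ proves the first inequality. The second follows by using the constant $-1$.

*Step 2: adding a stay.* Let $y$ be as in (5.1) and (5.2), let $\beta<\beta'<1$, and let $j$ be even. We claim that

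$$G_{j+1}(\beta')\ge\frac{1-\beta'}{1-y}\,G_j(y). \tag{5.4}$$

Take $\varepsilon,g,\ell,R,\kappa$ as in Step 1, with $h=y$ and $h'=\beta'$. Since $\beta'>\beta$, there is $\eta>0$ such that

$$\int_{\xi-2\eta}^{\xi'}\frac{dz}{1-r(z)}\le c\ln(1+\kappa),\qquad r<\beta'\ \text{ on }[\xi',b+2\eta].$$

Hence there is $T>0$ such that the solutions of (2.1) with constant $f$, starting in $I$ at $s=0$, have the following properties.

1. If $f=y$, then $X\ge\xi-\eta$ at $s=T$.
2. If $f=1$ and the initial value is at least $\xi-2\eta$, then $X\ge\xi'$ for $s\ge\ln(1+\kappa)$.
3. If $f=\beta'$ and the initial value is at least $\xi'$, then $X\ge b+2\eta$ for $s\ge T$.

We also need an averaging estimate. Suppose that, on a subinterval of $[t_0,\Lambda e^Tt_0]$ beginning at $t_0$, the function $f$ agrees with a pattern of mean $h$ and period at most $\gamma t_0$. Integration by parts gives

$$\Big|\int_{t_0}^t\frac{f(\tau)-h}{\tau}\,d\tau\Big|\le2\gamma$$

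on that subinterval. By Gronwall's inequality on $I$, we can fix $\gamma>0$ so small that $X$ then differs by less than $\eta$ from the solution with $f=h$ and the same value at $t_0$.

Put $Q=(1+\kappa)\Lambda e^T$. We define step functions $V_0,V_1,\dots$ on finite intervals of lengths $|V_i|$, each with mean $\beta'$. Let $V_0$ be the constant $\beta'$ on an interval of length 1. Given $V_i$, choose a multiple $L_i$ of $\ell$ with

$$|V_i|\le\min(1,\gamma\kappa)\,L_i,\qquad \varepsilon L_i\ge e^T\max(R,\ell/\gamma).$$

Let $V_{i+1}$ be the unit of size $L_i$, followed by the least number of copies of $V_i$ whose total length is at least $QL_i$.

These copies occupy at most the fraction $(Q+1)/(Q+2)$ of $V_{i+1}$. Therefore the fraction of $V_i$ covered by units tends to 1. Our new pattern is the periodic repetition of one of the $V_i$ with large index.

Consider any unit in this pattern, of size $L$ say. Take a phase in its $g$-part that is one of the chosen $j$-good phases of $g$ and lies at distance $d\in[\varepsilon L,L]$ from the end of that part. The solution for this phase behaves as follows.

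- It completes $j$ stays by time $R\le de^{-T}$.
- On $[de^{-T},d]$ the averaging estimate and property 1 apply. Thus $X(d)\ge\xi-2\eta$.
- On $[d,t_0]$, where $t_0=d+\kappa L\ge(1+\kappa)d$, we have $f=1$. Thus $X(t_0)\ge\xi'$ by property 2.
- The interval $[t_0,\Lambda e^Tt_0]$ has length at most $QL$. On it $f$ is periodic, with mean $\beta'$ and period at most $\gamma\kappa L\le\gamma t_0$. By averaging and property 3, $X>b$ on $[e^Tt_0,\Lambda e^Tt_0]$.

So the phase is $(j+1)$-good. Such phases fill at least the fraction $(G_j(y)-2\varepsilon)/(1+\kappa)$ of every unit, and (5.4) follows. By symmetry, for odd $j$ and $-1<\alpha'<\alpha$,

$$G_{j+1}(\alpha')\ge\frac{1+\alpha'}{1+\tilde y}\,G_j(\tilde y). \tag{5.5}$$

*Step 3: iteration.* Apply (5.3)–(5.5) along the cycle of means $\beta'\to\tilde y\to\alpha'\to y\to\beta'$. The factors containing $y$ and $\tilde y$ cancel, and we obtain

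$$G_{j+2}(\beta')\ge\rho(\alpha',\beta')\,G_j(\beta')\qquad(j\text{ odd}).$$

Also $G_1(\beta')\ge(1-\beta')/2$ by (5.4), and $G_j(0)\ge G_j(\beta')/2$ by (5.3). Letting $\alpha'\uparrow\alpha$ and $\beta'\downarrow\beta$ gives

$$G_{2k+1}(0)\ge\frac{1-\beta}4\,\rho(\alpha,\beta)^k.$$

For a pattern $g$ with mean zero, put

$$\zeta(t)=-\frac1\varepsilon\int_0^\varepsilon g(\omega+t+\tau)\,d\tau,$$

where $\omega$ is uniformly distributed over a period. This noise satisfies (ii) and **B**. By continuous dependence, each good phase of $g$ retains its stays for all small $\varepsilon$. Fatou's lemma finishes the proof. ∎

**Theorem 5.1.** If **A 1** holds, there is $c_1>0$ such that for $c\le c_1$ and all $k\ge1$, $\Lambda\ge1$,

$$\frac{1-M}{4}\,\rho(m,M)^k\le\pi_k(\Lambda;\theta_1,\theta_n)\le\frac{1-M}{M-m}\,\rho(m,M)^{k-1}.$$

The lower bound holds for every gain.

*Proof.* Take $(\alpha,\beta)=(m,M)$. Let $p$ be the first point of $[\theta_1,\theta_n]$ at which $r=M$, and $q$ the last at which $r=m$. Conditions (5.1) and (5.2) hold with $y=M$, $\xi=\xi'=p$ and $b=\theta_n$. The symmetric conditions hold at $q$. Lemma 5.1 gives the lower bound.

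Let $K$ be a Lipschitz constant of $r$ on $[\theta_1,\theta_n]$, and put

$$c_1=\min\Big(\frac1K,\ \frac{p-\theta_1}{M-m},\ \frac{\theta_n-q}{M-m}\Big).$$

For $c\le c_1$, condition (4.1) holds with $x'=p-c\delta$ and $x''=q$. Theorem 4.1 gives the upper bound. ∎

## 6. THE EXACT RATE FOR TWO WELLS AND ARBITRARY GAIN

Under **A 1** and **A 2** we have $r(p)=M$ and $r(q)=m$. For $m\le y\le M$, let

$$x_-(y)\le p\le x_0(y)\le q\le x_+(y)$$

be the solutions of $r(x)=y$ on the three monotone branches. For $m\le\alpha\le\beta\le M$ define

$$U(\alpha,\beta)=\min_{\alpha\le y\le\beta}\Big[\int_{x_-(y)}^{x_0(\beta)}\frac{dz}{1-r(z)}-c\ln\frac{1-y}{1-\beta}\Big],$$

$$D(\alpha,\beta)=\min_{\alpha\le y\le\beta}\Big[\int_{x_0(\alpha)}^{x_+(y)}\frac{dz}{1+r(z)}-c\ln\frac{1+y}{1+\alpha}\Big].$$

The functions $I_+(y)=U(y,y)$ and $I_-(y)=D(y,y)$ are continuous and do not depend on $c$. The first decreases strictly to $I_+(M)=0$, and the second increases strictly from $I_-(m)=0$.

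**Theorem 6.1.** Let **A 1** and **A 2** hold. For every $c>0$ the system

$$U(\alpha,\beta)=D(\alpha,\beta)=0 \tag{6.1}$$

has a solution, and every solution has $\alpha<\beta$. Fix a solution and let

$$x_-(\alpha)\le a\le p,\qquad q\le b\le x_+(\beta).$$

For $\Lambda>2$ put $\alpha_\Lambda=\alpha+\delta/\Lambda$ and $\beta_\Lambda=\beta-\delta/\Lambda$. Then, for all $k\ge1$,

$$\frac{1-\beta}{4}\,\rho(\alpha,\beta)^k\le\pi_k(\Lambda;a,b)\le\frac{1-\beta_\Lambda}{\beta_\Lambda-\alpha_\Lambda}\,\rho(\alpha_\Lambda,\beta_\Lambda)^{k-1}. \tag{6.2}$$

If $a=x_-(\alpha)$ and $b=x_+(\beta)$, then (6.2) holds for every $\Lambda\ge1$ with $\alpha,\beta$ in place of $\alpha_\Lambda,\beta_\Lambda$.

In particular, $\rho_c=\rho(\alpha,\beta)$ does not depend on the choice of the solution, and

$$\rho_c=\lim_{\Lambda\to\infty}\liminf_{k\to\infty}\pi_k(\Lambda;p,q)^{1/k}=\lim_{\Lambda\to\infty}\limsup_{k\to\infty}\pi_k(\Lambda;p,q)^{1/k}.$$

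*Proof.* First we solve (6.1). The functions $U$ and $D$ are continuous. Moreover, $U$ is strictly decreasing in $\beta$, because each bracket decreases strictly and the range of $y$ grows. We have $U(\alpha,\alpha)\ge0$, and the choice $y=M$ shows that $U(\alpha,M)\le0$.

Thus $U(\alpha,\cdot)$ has a unique zero $B(\alpha)$, which depends continuously on $\alpha$. The choice $y=m$ gives $D(m,B(m))\le0$, whereas $D(M,B(M))=I_-(M)>0$. Hence (6.1) has a solution. Since $I_+$ and $I_-$ have no common zero, every solution has $\alpha<\beta$.

For the lower bound, let $y$ attain the minimum in $U(\alpha,\beta)$. Then (5.1) and (5.2) hold with $\xi=x_-(y)$ and $\xi'=x_0(\beta)$. By symmetry, $D=0$ shows that the pair leads down to $a$. Lemma 5.1 applies.

For the upper bound, define

$$\varphi(x)=1-(1-\beta)\exp\Big(\frac1c\int_x^{x_0(\beta)}\frac{dz}{1-r(z)}\Big),\qquad x\le x_0(\beta).$$

This function is increasing, satisfies $c\varphi'=(1-\varphi)/(1-r)$, and equals $\beta$ at $x_0(\beta)$.

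The inequality $U\ge0$ says that $\varphi(x_-(y))\le y$ for $\alpha\le y\le\beta$. Therefore $\varphi\le r$ on $[x_-(\alpha),x_-(\beta)]$. On $[x_-(\beta),x_0(\beta)]$ we have $\varphi\le\beta\le r$. Since $\varphi(x_-(\alpha))\le\alpha$, there is $x^*\in[x_-(\alpha),x_0(\beta))$ with $\varphi(x^*)=\alpha$. Lemma 3.2(b) thus applies on $[x^*,x_0(\beta)]$.

Let $X\le a$ on $[w,\Lambda w]$, and let $X(w')\ge b$ at a later time $w'$. Let $v\le w'$ be the first time, not earlier than $\Lambda w$, at which $X=x_0(\beta)$. Then $X\le x_0(\beta)$ on $[w,v]$. There are two cases.

(a) Suppose that $X\le x^*$ somewhere in $[w,v]$. Let $u$ be the last time in $[w,v]$ at which $X=x^*$. By Lemma 3.2, $[u,v]$ is a rise for $(\alpha,\beta)$, and hence also for $(\alpha_\Lambda,\beta_\Lambda)$.

(b) Suppose that $X>x^*$ on $[w,v]$. Lemma 3.2 and $w\le v/\Lambda$ give

$$\int_w^v f\ge\beta v-\beta w=\beta v-\delta w-\alpha w\ge\beta_\Lambda v-\alpha_\Lambda w.$$

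So $[w,v]$ is a rise for $(\alpha_\Lambda,\beta_\Lambda)$.

In both cases $[w,w']$ contains a rise. By symmetry, there is a fall between the start of a stay above $b$ and the start of the next stay below $a$. The upper bound in (6.2) now follows from Lemma 3.1.

If $a=x_-(\alpha)$, only case (a) can occur, whatever $\Lambda\ge1$ may be. The same holds for the falls if $b=x_+(\beta)$. Lemma 3.1 then applies to $(\alpha,\beta)$ itself.

The last assertion follows from (6.2) with $a=p$ and $b=q$. ∎

**Theorem 6.2.** Let **A 1** and **A 2** hold, and put

$$c_0=\min\left\{\inf_{m\le y<M}\frac{\int_{x_-(y)}^{p}\frac{dz}{1-r(z)}}{\ln\frac{1-y}{1-M}},\ \ \inf_{m<y\le M}\frac{\int_q^{x_+(y)}\frac{dz}{1+r(z)}}{\ln\frac{1+y}{1+m}}\right\}.$$

Then $0<c_0<\infty$, and

$$\rho_c=\rho(m,M)\quad\text{for }c\le c_0,\qquad\rho_c>\rho(m,M)\quad\text{for }c>c_0.$$

If $\bar y$ is the unique solution of $(1-y)I_+(y)=(1+y)I_-(y)$, then

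$$\lim_{c\to\infty}c\,\ln\frac1{\rho_c}=I_+(\bar y)+I_-(\bar y).$$

*Proof.* Let $K$ be a Lipschitz constant of $r$ on $[x_-(m),x_+(M)]$. Then

$$\ln\frac{1-y}{1-M}=\int_{x_-(y)}^p\frac{r'(z)\,dz}{1-r(z)}\le K\int_{x_-(y)}^p\frac{dz}{1-r(z)}.$$

Together with the symmetric estimate, this gives $c_0\ge1/K$. Finiteness of $c_0$ is clear.

By the definitions, $(m,M)$ solves (6.1) exactly when $c\le c_0$. For $c>c_0$, every solution is therefore a proper subinterval of $[m,M]$, and its cross-ratio is strictly larger.

Now take a solution $(\alpha,\beta)$ for each $c$. In $U=0$, use the minimizing level for the first inequality below and $y=\alpha$ for the second. Treating $D=0$ symmetrically, we get

$$I_+(\beta)\le c\ln\frac{1-\alpha}{1-\beta}\le I_+(\alpha),\qquad I_-(\alpha)\le c\ln\frac{1+\beta}{1+\alpha}\le I_-(\beta). \tag{6.3}$$

Hence $\delta\to0$ as $c\to\infty$. If $\alpha\to y$ along a sequence of gains tending to infinity, then (6.3) shows that $c\delta$ tends both to $(1-y)I_+(y)$ and to $(1+y)I_-(y)$.

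The first of these functions decreases strictly to zero and the second increases strictly from zero. So $\bar y$ exists, is unique, and equals $y$. Adding the two relations in (6.3) gives the limit. ∎

**Remark 6.1.** If $r$ is odd, then $U(-\beta,\beta)=D(-\beta,\beta)$, so (6.1) has a solution with $\alpha=-\beta$. The two stable roots may then be taken as $a$ and $b$ in (6.2), at every gain. For $r(x)=x^3-x$ we have $M=-m=2/(3\sqrt3)$ and $c_0\ge1/3$. For $c\le c_0$ the rate is

$$\rho_c=\Big(\frac{3\sqrt3-2}{3\sqrt3+2}\Big)^2\approx0.197.$$

**Remark 6.2.** The lower bounds concern the worst case, and the noises constructed in Lemma 5.1 depend on $k$ and $\Lambda$. At large gain we have not determined the exact rate when **A 2** fails, or when $\Lambda$ is fixed and the thresholds $a,b$ are arbitrary. Theorem 4.1 still gives a geometric bound for the trips between any two roots.

## REFERENCES

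[1] E. Bishop: An upcrossing inequality with applications. Michigan Mathematical Journal 13 (1966), 1–13.

[2] P. Collet, J.-P. Eckmann: Oscillations of observables in 1-dimensional lattice systems. Mathematical Physics Electronic Journal 3 (1997), paper 3.

[3] M. Driml, J. Nedoma: Stochastic approximations for continuous random processes. Transactions of the Second Prague Conference on Information Theory, Statistical Decision Functions, Random Processes. Czechoslovak Academy of Sciences, Prague 1960, 145–158.

[4] L. E. Dubins: Some upcrossing inequalities for uniformly bounded martingales. Symposia Mathematica IX. Academic Press, London 1972, 169–177.

[5] M. Hochman: Upcrossing inequalities for stationary sequences and applications. The Annals of Probability 37 (2009), 2135–2149.

[6] V. V. Ivanov: Oscillations of averages in the ergodic theorem. Doklady Akademii Nauk 347 (1996), 736–738. (In Russian.)

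[7] S. Kalikow, B. Weiss: Fluctuations of ergodic averages. Illinois Journal of Mathematics 43 (1999), 480–488.

[8] M. Neri, N. Pischke, T. Powell: Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741.

[9] M. Neri, T. Powell: A quantitative Robbins–Siegmund theorem. arXiv:2410.15986.

[10] El Sayed Sorour: An extension of Driml–Nedoma continuous stochastic approximation procedure. Kybernetika 14 (1978), 18–27.
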